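# A Graphical Framework for Testing Hypothesis Families on Arbitrary Directed Graphs, with an Exact Shortcut and Admissibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Clinical trials often group their hypotheses into families that pass unused significance level to one another. The family-based graphical procedure of Qiu, Yu and Guo makes one forward pass through a layered graph, and its recent extension to graphs with cycles covers only Bonferroni tests. We construct a procedure that strongly controls the familywise error rate (FWER) for any directed graph, general local tests, and any dependence between families. An exact shortcut computes it without consonance, in polynomial time for symmetric local tests with proportional error bounds, including those of Simes type. For Bonferroni and Simes families, the procedure is admissible among all procedures based on the $p$-values if and only if each hypothesis receives the full level once the others are rejected. The forward procedure can therefore be admissible only for serial gatekeeping, and in the other cases we give an admissible uniform improvement. We also show that the forward procedure needs an additional condition, without which its worst-case FWER on $n$ layers is $(n-1)\alpha$.

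## 1 Introduction

A confirmatory trial usually has several objectives of unequal importance. Its null hypotheses are grouped into families, and the FWER must be controlled over all of them. Serial gatekeeping (Westfall and Krishen, 2001) opens a family once its predecessor is completely rejected, while parallel gatekeeping (Dmitrienko et al., 2003) asks for one rejection. Dmitrienko et al. (2008) measured the level that a family can pass on by an error rate function. Qiu, Yu and Guo (2018) applied this rule to graphs whose vertices are families. Their main theorem asserts strong FWER control when every edge points to a later layer and every family is tested once.

Several methods go beyond a single pass. The hypothesis-level graphs of Bretz et al. (2009) allow cycles and use Bonferroni tests. Guilbaud (2007), Dmitrienko et al. (2011) and Maurer and Bretz (2014) return level to an earlier family only after some family is completely rejected. Superchain procedures (Kordzakhia and Dmitrienko, 2013) return it after partial rejection, by changing the component procedures between rounds. The work closest to ours is Qiu, Guo and Sarkar (2026), who keep both the components and the graph fixed. Their theorem is limited to Bonferroni components, and they leave Holm, Hochberg and Hommel components open.

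Local tests that are not consonant, meaning that they can reject an intersection without rejecting any of its members, add a computational difficulty. Mixture procedures (Brechenmacher et al., 2011; Dmitrienko and Tamhane, 2013) and Simes-based graphs (Bretz et al., 2011; Lu, 2016) are in general evaluated through exponentially many intersections. Hartog and Lei (2025) give a polynomial algorithm for a different non-consonant test, which averages e-values on an acyclic graph.

Less is known about when such procedures can no longer be improved. Gordon (2011) and Li and Guo (2026) prove optimality of Holm-type procedures within restricted classes. Goeman et al. (2021) and Clerico et al. (2026) study admissibility of simultaneous true-discovery bounds, which is a different notion because a rejected intersection then counts as a gain.

This paper strengthens the theorem of Qiu, Yu and Guo in three ways.

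1. **Validity.** FWER control holds on every directed graph with general local tests. The procedure extends the forward procedure and rejects everything that the retesting procedure of Qiu, Guo and Sarkar rejects (Theorem 2.1).
2. **Computation.** An exact shortcut exists even when cycles and non-consonant tests occur together (Theorem 2.2).
3. **Optimality.** For Bonferroni and Simes families we characterize admissibility and give an admissible improvement. Competitors may be non-monotone or randomized (Theorem 2.3).

The construction uses the closure principle (Marcus et al., 1976). Bounding a data-dependent level by its value at the set of true hypotheses is the idea behind Hommel et al. (2007) and Goeman and Solari (2010). Bonferroni mixtures of Simes tests appear in Bretz et al. (2011) and Lu (2016), and exhausting the level in every intersection appears in Dmitrienko et al. (2011). Our contributions are the allocation of levels for general family graphs, the shortcut, and the admissibility theorem.

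Sections 1.1 and 1.2 give the motivation and notation. Section 2 states the results, Sections 3 and 4 illustrate them, and Section 5 discusses their limits. The proofs are in the Appendix.

### 1.1 Heuristics

Suppose that two families with initial levels $\alpha_1$ and $\alpha_2$ send their unused level to each other, and that family $i$ consumes a fraction $f_i$ of whatever it receives. The levels are in balance when
$$a_1=\alpha_1+(1-f_2)a_2,\qquad a_2=\alpha_2+(1-f_1)a_1 .$$
Adding the equations gives $f_1a_1+f_2a_2=\alpha_1+\alpha_2$. A nominal level $a_i$ may exceed $\alpha$, but the total consumed equals the initial budget.

The solution depends on the hypotheses remaining in a family only through $f_i$, and it decreases as $f_i$ grows. It should therefore suffice to track one subset per family, namely the costliest one that cannot yet be rejected. This observation leads to the shortcut.

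### 1.2 Basic Notation and Framework

Index $N$ hypotheses by $F=F_1\cup\dots\cup F_m$, where the families $F_i$ are disjoint and have sizes $n_i\ge1$. For $I\subseteq F$ write $I_i=I\cap F_i$. Let $T$ be the set of true null hypotheses, and fix $\alpha\in(0,1)$. A rejection set $R$ strongly controls the FWER if $\Pr(R\cap T\ne\emptyset)\le\alpha$ for every configuration. Vectors are compared coordinatewise, and $y(S)=\sum_{h\in S}y_h$.

**Condition 1.1 (Graph).** The initial levels and transition coefficients satisfy $\alpha_i\ge0$, $\sum_i\alpha_i\le\alpha$, $g_{ij}\ge0$ and $\sum_j g_{ij}\le1$.

Cycles and loops are allowed. The graph is *layered* if the families lie in layers $L_1,\dots,L_n$ and $g_{ij}=0$ unless $F_j$ is in a later layer than $F_i$.

**Local tests.** Each family has a fixed finite ceiling $M_i\ge\alpha$ on its level. For $I\subseteq F_i$ and $a\in[0,M_i]$ it has a test $\varphi_i(I;a)\in\{0,1\}$ of the intersection of the hypotheses in $I$, with $\varphi_i(\emptyset;a)=0$. It also has a deterministic error rate bound $e_i(I;a)\in[0,a]$.

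**Condition 1.2 (Error rate bound).** For every $i$ and $a$, $\Pr\{\varphi_i(T_i;a)=1\}\le e_i(T_i;a)$.

**Condition 1.3 ($\alpha$-consistency).** Each $\varphi_i(I;a)$ is nondecreasing in $a$.

Nothing is assumed about dependence between families. Two kinds of family will be important.

- A family is *procedure-based* if $\varphi_i(I;a)=1\{R_i(a)\cap I\neq\emptyset\}$ for a local rejection set $R_i(a)$ that grows with $a$, and $e_i(I;a)$ is nondecreasing in $I$. This is the setting of Qiu, Yu and Guo.
- A family is *proportional* if its tests are defined and satisfy Conditions 1.2 and 1.3 for all $a\ge0$, with $e_i(I;a)=af_i(I)$ and $f_i(\emptyset)=0$. Its tests need not be consonant, and $M_i$ may be as large as desired.

## 2 Methodology

We begin with layered graphs, where the existing theorem needs a correction. We then treat general graphs, computation and admissibility in turn.

### 2.1 The layered case

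The *forward procedure* of Qiu, Yu and Guo visits procedure-based families layer by layer. It tests $F_j$ at level
$$\alpha_j^*=\alpha_j+\sum_i g_{ij}\{\alpha_i^*-e_i(A_i;\alpha_i^*)\},\qquad A_i=F_i\setminus R_i(\alpha_i^*). \tag{1}$$
Their conditions do not require $a-e_i(I;a)$ to be nondecreasing in $a$, and their proof applies an induction hypothesis at data-dependent levels. The gap matters from three layers on.

**Proposition 2.1.** *Let $n\ge2$ and $(n-1)\alpha\le1$. Over all $n$-layer problems with procedure-based families satisfying Conditions 1.1–1.3, the supremum of the FWER of the forward procedure is $(n-1)\alpha$.*

The proof, in Appendix A.1, uses exact error rates of discrete tests. The bounds in the examples of Qiu, Yu and Guo are proportional and are not affected. To cover all bounds, we let a family release
$$u_i(I;a)=\inf_{a\le t\le M_i}\{t-e_i(I;t)\}. \tag{2}$$
This function is nondecreasing in $a$ and satisfies $0\le u_i(I;a)\le a-e_i(I;a)$. It equals $a-e_i(I;a)$ whenever the latter is nondecreasing.

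### 2.2 General family-based graphs

For $I\subseteq F$, call $a\in\prod_j[0,M_j]$ *feasible* if
$$a_j\le\alpha_j+\sum_i g_{ij}\,u_i(I_i;a_i),\qquad j=1,\dots,m. \tag{3}$$
Write $I\preceq J$, and say that $J$ is costlier than $I$, if $u_i(I_i;\cdot)\ge u_i(J_i;\cdot)$ for every $i$.

**Lemma 2.1.** *For each $I$ there is a greatest feasible vector $a(I)$, and it solves*
$$a_j=\min\Big\{M_j,\ \alpha_j+\sum_i g_{ij}u_i(I_i;a_i)\Big\}. \tag{4}$$
*The consumed level $s(I)=\sum_i\{a_i(I)-u_i(I_i;a_i(I))\}$ is at most $\alpha$. If $I\preceq J$, then $a(I)\ge a(J)$ and $s(I)\le s(J)$.*

**Definition 2.1.** A set $I$ *survives* if $\varphi_i(I_i;a_i(I))=0$ for all $i$. The *balanced procedure* $R$ rejects the hypotheses that belong to no surviving set.

Suppose that all families are proportional and that $s(I)>0$ for all $I\ne\emptyset$. The *exhaustive procedure* $\bar R$ is then defined in the same way from the levels $\bar a(I)=\alpha\,a(I)/s(I)$.

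**Theorem 2.1.** *Assume Conditions 1.1–1.3.*

*(a) On every graph, $R$ strongly controls the FWER at level $\alpha$. So does $\bar R$ when it is defined, and $R\subseteq\bar R$.*

*(b) If the graph is layered, the families are procedure-based, and each $a-e_i(I;a)$ is nondecreasing in $a$, then $R$ equals the forward procedure.*

*(c) The set $R$ can only grow when the $\alpha_i$, the $g_{ij}$ or the tests $\varphi_i$ are increased with the bounds and ceilings held fixed.*

*(d) With equally weighted Bonferroni procedures, $e_i(I;a)=a|I|/n_i$ and $M_i\ge2\alpha$, the set $R$ contains every rejection of Algorithm 2 of Qiu, Guo and Sarkar (2026).*

Lemma 2.1 and Theorem 2.1 are proved in Appendix A.2.

**Remark 2.1.** By (a)–(c), edges from the last layer back to earlier families can be added to the forward procedure without losing a rejection or FWER control. The exhaustive procedure can be pictured this way. In a layered graph with $\sum_j\alpha_j=\alpha$, the vector $\bar a(I)$ satisfies (3) with equality for the coefficients $g_{ij}+(1-\sum_kg_{ik})\alpha_j/\alpha$. Level that would leave the graph is thus returned in the initial proportions.

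### 2.3 An exact shortcut

Definition 2.1 involves $2^N-1$ sets. The following algorithm avoids enumerating them.

**Algorithm 1 (Balanced procedure)**

*Inputs.* The graph, the local tests and bounds, and a hypothesis $h$.

*Output.* The decision on $h$.

*Steps.* Start from $a=0$ and repeat the following round.

- **(S1)** Let $\mathcal C_i(a)$ consist of the sets $I\subseteq F_i$ with $\varphi_i(I;a_i)=0$. In the family of $h$, keep only the sets containing $h$. If there are none, reject $h$ and stop.
- **(S2)** In a procedure-based family, put $I_i=F_i\setminus R_i(a_i)$. In any other family, choose $I_i\in\mathcal C_i(a)$ to maximize $f_i$. Put $I=\bigcup_iI_i$.
- **(S3)** If $a(I)=a$, accept $h$ and stop. Otherwise replace $a$ by $a(I)$.

In words, each family is charged for its costliest unrejected subset. The levels are then rebalanced, which may force some families down to cheaper subsets.

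Let $d_i=n_i$ for a procedure-based family. For any other family, let $d_i$ be the number of values that $f_i$ takes on nonempty sets. Call a proportional family *symmetric* if $f_i(I)$ depends only on $|I|$, and $\varphi_i(I;a)$ depends on $I$ and the data only through the ordered $p$-values in $I$ and is nonincreasing in each of them.

**Theorem 2.2.** *Assume Conditions 1.1–1.3, and let each family be procedure-based or proportional. Algorithm 1 stops within $2+\sum_id_i$ rounds, and it rejects $h$ if and only if $h\in R$. With $\bar a(I)$ in place of $a(I)$, the same holds for $\bar R$.*

*If all families are symmetric, the whole rejection set is obtained from at most $N^2(N+2)$ local tests and $N(N+2)$ linear programs in $m$ variables.*

The proof is in Appendix A.3.

**Remark 2.2.** For a proportional chain with $\alpha_1=\alpha$ and $g_{i,i+1}=1$, the levels are $a_i(I)=\alpha\prod_{j<i}\{1-f_j(I_j)\}$. These define the mixture procedure for parallel gatekeeping without further logical restrictions. Algorithm 1 therefore computes that closed test exactly, including its Hommel-based version.

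### 2.4 Admissibility

Let the data be $p$-values $P_h\in(0,1]$. A *weighted family* has weights $c_h(I)\ge0$ for $h\in I\subseteq F_i$. We require that $c_h(I)$ be nonincreasing in $I$, and that $f_i(I)=\sum_{h\in I}c_h(I)$ be nondecreasing in $I$ and at most one.

For a *Bonferroni family*, let $\mathcal S_i$ consist of the singletons in $F_i$. For a *Simes family*, let it consist of all nonempty subsets of $F_i$. In both cases,
$$\varphi_i(I;a)=1\iff \max_{h\in S}P_h\le a\sum_{h\in S}c_h(I)\ \text{ for some } S\in\mathcal S_i,\ S\subseteq I. \tag{5}$$

The model $\mathcal M$ consists of all pairs formed by a set $T$ and a law of $P$ such that, for every $i$ and every $y\in[0,\infty)^{T_i}$,
$$\Pr\Big\{\max_{h\in S}P_h\le y(S)\ \text{ for some } S\in\mathcal S_i,\ S\subseteq T_i\Big\}\le y(T_i). \tag{6}$$
For a Bonferroni family, (6) says only that the null $p$-values are valid. For a Simes family it is the weighted Simes inequality, which holds under independence or positive regression dependence within the family (Benjamini and Hochberg, 1997; Blanchard and Roquain, 2008). Taking $y_h=ac_h(T_i)$ shows that weighted families are proportional.

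**Example 2.1.** The weights $c_h(I)=\gamma/|I|+(1-\gamma)/n_i$, with $0\le\gamma\le1$, give a symmetric family with the usual truncated bound $f_i(I)=\gamma+(1-\gamma)|I|/n_i$ for $I\ne\emptyset$. The truncated Holm and Hochberg procedures compare the $r$th smallest $p$-value with $a\{\gamma/(n_i-r+1)+(1-\gamma)/n_i\}$. Let $|I|=k$.

- If truncated Holm rejects a member of $I$, the first such member has rank $r\le n_i-k+1$. The Bonferroni test (5) then rejects $I$.
- If truncated Hochberg makes $r$ rejections, of which $j\ge1$ lie in $I$, then $1/(n_i-r+1)\le1/(k-j+1)\le j/k$. The Simes test (5) then rejects $I$.

By Theorem 2.1(b) and (c), $R$ contains every rejection of the forward procedure built from these components. Fixed-sequence testing is also covered, by giving weight one to the first member of $I$.

The *average power* of a procedure is the expected fraction of false null hypotheses that it rejects.

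**Definition 2.2.** Let $R$ control the FWER on $\mathcal M$. Consider any procedure $R'$, possibly randomized, that also controls the FWER on $\mathcal M$ and satisfies at least one of the following:

- (i) $|R'(p)|\ge|R(p)|$ almost surely, for every $p$;
- (ii) its average power is at least that of $R$ under every member of $\mathcal M$ with $T\ne F$.

We call $R$ *admissible* if every such $R'$ has $R'(p)=R(p)$ almost surely, for every $p$.

This is stronger than the usual definition, which considers only competitors with $R'\supseteq R$.

**Theorem 2.3.** *Assume Condition 1.1, and let each family be a Bonferroni or a Simes family.*

*(a) The procedure $R$ is admissible if and only if $s(\{h\})=\alpha$ for every $h$. When this fails, some valid procedure contains $R$ everywhere and is strictly larger on an open set.*

*(b) If $s(\{h\})>0$ for every $h$, then $\bar R$ is admissible.*

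The assumption in (b) excludes only hypotheses that can never receive any level.

**Corollary 2.1.** *In the setting of Theorem 2.3(b), let the graph be layered. Then $R$ is admissible if and only if it is a serial gatekeeping procedure, meaning that after renumbering $\alpha_1=\alpha$, $g_{i,i+1}=1$ for $i<m$, and $f_i(I)=1$ for all $I\neq\emptyset$. In every other case, $\bar R$ is an admissible strict improvement of $R$, and hence of the forward procedures in Example 2.1.*

Both results are proved in Appendix A.4. With Simes families $\bar R$ need not be consonant, so consonance is not necessary for admissibility in $\mathcal M$.

## 3 Case Studies

Both cases have two families, $g_{12}=g_{21}=1$, $\alpha=0.05$, and ceilings too large to bind.

**Case 3.1.** Qiu, Guo and Sarkar (2026) consider Bonferroni families with initial levels $(0.04,0.01)$ and $p$-values $(0.010,0.029)$ and $(0.001,0.019)$. Their procedure stops after one rejection in each family. At that point our balance equations read $a_1=0.04+a_2/2$ and $a_2=0.01+a_1/2$, so $a=(0.06,0.04)$ and all four hypotheses are rejected. This agrees with their hypothesis-level comparator.

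The gain in thresholds is unbounded. With families of size $k$, equal initial levels and one hypothesis left in each family, our threshold is $\alpha/2$ and theirs is at most $2\alpha/k$.

**Case 3.2.** Take Simes families with $c_h(I)=1/3$, initial levels $(0.025,0.025)$, and $p$-values $(0.010,0.016,0.5)$ and $(0.012,0.021,0.6)$. At these levels no truncated Holm or Hochberg procedure rejects anything. A method that starts with such components and releases level only after an individual rejection therefore stops at once.

For the hypothesis with $p$-value $0.010$, Algorithm 1 runs as follows.

| Round | Sizes of $I_1,I_2$ | New levels |
|---|---|---|
| 1 | 3, 3 | 0.0250, 0.0250 |
| 2 | 2, 3 | 0.0250, 0.0333 |
| 3 | 2, 2 | 0.0375, 0.0375 |

Round 4 rejects the hypothesis, because $0.010\le0.0375/3$. The same sequence of levels rejects the hypothesis with $p$-value $0.012$. The other four hypotheses form a surviving set.

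## 4 A Clinical Trial Example

Qiu, Yu and Guo analyze a Type II diabetes trial with three families of three dose comparisons. Their Procedure 2 has initial levels $(0.8,0.1,0.1)\alpha$ and coefficients $g_{12}=0.8$, $g_{13}=0.2$, $g_{23}=1$. Its components are truncated Hochberg procedures with $\gamma=0.6,\,0.6,\,1$. We compare it with $\bar R$ for the Simes families of Example 2.1. The table gives the smallest $\alpha$ at which each hypothesis is rejected.

| Hypothesis | Raw $p$-value | Forward | Exhaustive |
|---|---|---|---|
| $H_{11}$ | 0.005 | 0.0188 | 0.0188 |
| $H_{12}$ | 0.011 | 0.0307 | **0.0260** |
| $H_{13}$ | 0.018 | 0.0307 | 0.0307 |
| $H_{21}$ | 0.009 | 0.0365 | **0.0307** |
| $H_{22}$ | 0.026 | 0.0479 | 0.0479 |
| $H_{23}$ | 0.013 | 0.0405 | 0.0405 |
| $H_{31}$ | 0.010 | 0.0437 | 0.0437 |
| $H_{32}$ | 0.006 | 0.0405 | 0.0405 |
| $H_{33}$ | 0.051 | 0.0510 | 0.0510 |

Two adjusted $p$-values decrease, although the decisions at $\alpha=0.05$ agree. The gain here comes from the Simes tests, since the unrejected $H_{33}$ prevents any level from returning.

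To see the effect of returned level, suppose that the $p$-value of $H_{33}$ had been $0.021$. Their Procedure 1 uses fixed-sequence tests, the same initial levels, and only the edges $g_{12}=g_{13}=1/2$. At $\alpha=0.05$ it would reject seven hypotheses, and its exhaustive version would reject all nine.

## 5 Conclusions

Balancing the levels extends family-based graphical testing to arbitrary graphs and general local tests. The resulting closed test has an exact shortcut, and for Bonferroni and Simes families its exhaustive version cannot be uniformly improved.

The results have three limitations.

- Admissibility is relative to $\mathcal M$. Stronger distributional assumptions may permit further gains.
- An admissible procedure need not dominate every competitor. We do not claim that $\bar R$ contains every superchain procedure, only that no different procedure valid on $\mathcal M$ dominates it.
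- Returned level makes primary decisions depend on secondary data, and a non-consonant test can release level before any individual rejection. If a protocol forbids the former, one can use $R$ on a layered graph. If it forbids the latter, one can delete the offending rejections. Both choices preserve FWER control but may lose admissibility.

## Appendix

We use one fact repeatedly. In a forward pass in which no family releases more than its level, the total level held by the untested families never increases, because $\sum_jg_{ij}\le1$. We call this *conservation*.

### A.1 Proof of Proposition 2.1

**Step 1: Upper bound.** An error occurs in $L_1$ with probability at most $\sum_{i\in L_1}e_i(T_i;\alpha_i)$. If none occurs, then $T_i\subseteq A_i$ for $i\in L_1$. Each $j\in L_2$ then has
$$\alpha_j^*\le\alpha_j+\sum_{i\in L_1}g_{ij}\{\alpha_i-e_i(T_i;\alpha_i)\}.$$
The right sides are deterministic and sum to at most $\alpha-\sum_{i\in L_1}e_i(T_i;\alpha_i)$. By Conditions 1.2 and 1.3, an error occurs in $L_1\cup L_2$ with probability at most $\alpha$. This is the two-layer argument of Qiu, Yu and Guo.

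Let $v_j$ be the level that $F_j$ would receive if every earlier family released its whole level. Then $\alpha_j^*\le v_j$, and $\sum_{j\in L_k}v_j\le\alpha$ by conservation. Each of the remaining $n-2$ layers therefore contributes at most $\alpha$.

**Step 2: A design attaining the bound in the limit.** Take a chain with $\alpha_1=\alpha$ and $g_{k,k+1}=1$. Fix an integer $K\ge n-1$, and put $t_k=(K+2-k)\alpha/K$ for $2\le k\le n$. Let $F_1$ contain $K$ false hypotheses, tested by Bonferroni with bound $a|I|/K$.

For $k\ge2$, let $F_k$ be a fixed sequence of two hypotheses. The first, $H_k'$, is false and has $p$-value $t_n$. The second, $H_k$, is true and has a discrete $p$-value $P_k$ with support $\{t_k,1\}$. Use the bounds
$$e_k(\emptyset;a)=0,\qquad e_k(\{H_k\};a)=t_k1\{a\ge t_k\},\qquad e_k(I;a)=a\ \text{ if }H_k'\in I.$$
They are nondecreasing in $I$ and hold for every valid $p$-value with that support.

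**Step 3: Its error rate.** Choose disjoint events $E_2,\dots,E_n$ with $\Pr(E_k)=t_k$, and let $P_k=t_k$ exactly on $E_k$. On $E_k$, let $K+2-k$ of the $p$-values in $F_1$ equal $\alpha/K$, and let the rest equal one.

On $E_k$, the family $F_1$ releases $t_k$. Each $F_j$ with $2\le j<k$ rejects only $H_j'$, and it releases all of $t_k$ because $t_k<t_j$. Hence $H_k$ is rejected. The FWER is at least $\sum_{k=2}^n t_k$, which tends to $(n-1)\alpha$ as $K\to\infty$. For $n=3$ and $K=2$ it is already $3\alpha/2$. ∎

### A.2 Proofs of Lemma 2.1 and Theorem 2.1

**Step 1: Existence.** We follow Tarski's (1955) argument. The right side of (4) defines a nondecreasing map $\Phi$ of $\prod_j[0,M_j]$ into itself, and feasibility means $a\le\Phi(a)$. The zero vector is feasible. Let $a^\circ$ be the coordinatewise supremum of the feasible vectors.

Every feasible $a$ satisfies $a\le\Phi(a)\le\Phi(a^\circ)$, so $a^\circ\le\Phi(a^\circ)$. Applying $\Phi$ shows that $\Phi(a^\circ)$ is feasible, so $\Phi(a^\circ)\le a^\circ$. Thus $a(I)=a^\circ$ is the greatest feasible vector and solves (4).

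**Step 2: Consumed level and monotonicity.** Put $U_i=u_i(I_i;a_i(I))$. Summing (4) over $j$ and subtracting $\sum_iU_i$ gives
$$s(I)=\sum_j\alpha_j-\sum_i\Big(1-\sum_jg_{ij}\Big)U_i-\sum_j\Big(\alpha_j+\sum_ig_{ij}U_i-M_j\Big)^+. \tag{7}$$
Hence $s(I)\le\alpha$.

If $I\preceq J$, then $a(J)$ is feasible for $I$, so $a(I)\ge a(J)$. Each $U_i$ is then at least as large for $I$ as for $J$. Since (7) is nonincreasing in each $U_i$, we obtain $s(I)\le s(J)$. This proves the lemma.

**Step 3: Parts (a) and (c).** Let $T\ne\emptyset$. If $R$ meets $T$, then $T$ does not survive. The vector $a(T)$ is deterministic, so Condition 1.2 and (2) give
$$\Pr(R\cap T\ne\emptyset)\le\sum_ie_i(T_i;a_i(T))\le s(T)\le\alpha .$$
For proportional families, $s(T)=\sum_ia_i(T)f_i(T_i)$. The same bound for $\bar R$ is therefore $\sum_i\bar a_i(T)f_i(T_i)=\alpha$. Since $\bar a(I)\ge a(I)$, Condition 1.3 gives $R\subseteq\bar R$.

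Increasing $\alpha_i$ or $g_{ij}$ enlarges every feasible set and so raises $a(I)$. Raising the levels or the tests can only remove surviving sets, which proves (c).

**Step 4: Part (b).** Here $u_i=a-e_i$. Let $A=\bigcup_iA_i$ be the set accepted by the forward procedure. By conservation, $\alpha_j^*\le\alpha\le M_j$. Solving (4) layer by layer and comparing with (1) gives $a(A)=\alpha^*$, so $A$ survives.

Now let $J$ survive. Suppose that $a_i(J)\ge\alpha_i^*$ and $J_i\subseteq A_i$ for all families in layers before that of $F_j$. For these families, $u_i(J_i;a_i(J))\ge u_i(A_i;\alpha_i^*)$. Hence $a_j(J)\ge\alpha_j^*$ by (4). Since $J_j$ is disjoint from $R_j(a_j(J))\supseteq R_j(\alpha_j^*)$, we get $J_j\subseteq A_j$. By induction $J\subseteq A$, so $R=F\setminus A$.

**Step 5: Part (d).** At stage $k$, the algorithm of Qiu, Guo and Sarkar tests $F_1,\dots,F_m$ in order by Bonferroni, at the levels
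$$\alpha_i^{(k)}=\alpha_i+\sum_{j<i}r_j^{(k)}g_{ji}\alpha_j^{(k)}+\sum_{j>i}r_j^{(k-1)}g_{ji}\alpha_j .$$
Here $r_j^{(k)}$ is the fraction of $F_j$ rejected through stage $k$, and $r_j^{(0)}=0$. Each stage is a forward pass with initial total at most $2\alpha$, so $\alpha_i^{(k)}\le2\alpha\le M_i$.

Let $J$ survive. We show by induction over the successive tests that each level $\alpha_i^{(k)}$ is at most $a_i(J)$ and that no member of $J$ is rejected. If this holds so far, every fraction $r_j$ in the display is at most $1-|J_j|/n_j$. Also $\alpha_j\le a_j(J)$ by (4). Therefore
$$\alpha_i^{(k)}\le\min\Big\{M_i,\ \alpha_i+\sum_jg_{ji}u_j(J_j;a_j(J))\Big\}=a_i(J).$$
Since $J$ survives, the next test rejects no member of $J_i$. ∎

### A.3 Proof of Theorem 2.2

We use only one property of the levels: $I\preceq J$ implies $a(I)\ge a(J)$. By Lemma 2.1, $\bar a$ has it too. Put $a^0=0$, let $I^t$ be the set chosen in round $t$, and put $a^t=a(I^t)$.

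**Step 1: The chosen set is costliest.** In a procedure-based family, $F_i\setminus R_i(a_i)$ contains every member of $\mathcal C_i(a)$, and it belongs to $\mathcal C_i(a)$ when that collection is nonempty. Moreover, $u_i(I;\cdot)$ is nonincreasing in $I$. In a proportional family, $u_i(I;a)=a\{1-f_i(I)\}$. In both cases $I_i^t\in\mathcal C_i(a^{t-1})$, and
$$J_i\in\mathcal C_i(a^{t-1})\text{ for all }i\quad\Longrightarrow\quad J\preceq I^t. \tag{8}$$

**Step 2: Termination.** Clearly $a^1\ge a^0$. If $a^t\ge a^{t-1}$, then $\mathcal C_i(a^t)\subseteq\mathcal C_i(a^{t-1})$ by Condition 1.3. So (8) gives $I^{t+1}\preceq I^t$, and hence $a^{t+1}\ge a^t$, whenever $I^{t+1}$ is defined.

If a round $t\ge2$ is not the last, then $a^t\ne a^{t-1}$. Hence $u_i(I_i^t;\cdot)\ne u_i(I_i^{t-1};\cdot)$ for some $i$. In a procedure-based family this means that $I_i$ has strictly shrunk. In any other family it means that $f_i(I_i)$ has strictly decreased. Either event occurs at most $d_i$ times, so there are at most $2+\sum_id_i$ rounds.

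**Step 3: Exactness.** If the algorithm accepts $h$ in round $t$, then $a(I^t)=a^{t-1}$. Thus $I^t$ survives and contains $h$, so $h\notin R$.

Conversely, let $J\ni h$ survive. We have $a^0\le a(J)$. If $a^{t-1}\le a(J)$, then $J_i\in\mathcal C_i(a^{t-1})$ for every $i$. Round $t$ therefore does not reject $h$, and (8) gives $a^t\le a(J)$. By induction, $h$ is never rejected.

**Step 4: Cost for symmetric families.** Here $d_i\le n_i$, so the $N$ runs take at most $N(N+2)$ rounds. As in Hommel (1988), some set of size $k$ is unrejected if and only if the set with the $k$ largest $p$-values is unrejected. In the family of $h$, one uses $h$ together with the $k-1$ largest other $p$-values. A round thus needs at most $N$ local tests.

The constraints (3) are linear for proportional families. The greatest feasible vector is the unique maximizer of $\sum_ja_j$ subject to these constraints and $0\le a_j\le M_j$. ∎

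### A.4 Proofs of Theorem 2.3 and Corollary 2.1

For $h\in I_i$, put $b_h(I)=a_i(I)c_h(I_i)$, using $\bar a$ when treating $\bar R$. Let $\mathcal S=\bigcup_i\mathcal S_i$. This collection contains all singletons and all nonempty subsets of its members. A set $I$ survives at $p$ exactly when
$$\max_{h\in S}p_h>\sum_{h\in S}b_h(I)\quad\text{for all }S\in\mathcal S,\ S\subseteq I. \tag{9}$$
Since $I\subseteq J$ implies $I\preceq J$, Lemma 2.1 and the monotonicity of the weights give
$$b_h(I)\ge b_h(J)\qquad(h\in I\subseteq J). \tag{10}$$
The lemma also gives $s(\{h\})\le s(I)\le\alpha$ for $h\in I$, so $\bar R$ is defined under the assumption in (b). For $\bar R$, and for $R$ when every $s(\{h\})=\alpha$, we have
$$\sum_{h\in I}b_h(I)=\alpha\qquad(I\ne\emptyset). \tag{11}$$
Fix $\varepsilon\in(0,1)$ smaller than every positive $b_h(I)$.

Steps 1–4 derive admissibility from (9)–(11), writing $R$ for either procedure. Let $R'$ be as in Definition 2.2. Fix a point $x\in(0,1]^N$ and a hypothesis $h_0\notin R(x)$. Let $T$ be maximal under inclusion among the sets that contain $h_0$ and survive at $x$. Put $\beta_h=b_h(T)$ for $h\in T$, and
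$$\delta=\min\Big\{1-\alpha,\ \min_{S\in\mathcal S,\,S\subseteq T}\Big(\max_{h\in S}x_h-\beta(S)\Big)\Big\}>0 .$$
For each $h\in T$ with $\beta_h>0$, define a point $z^h$ by
$$z^h_h=\beta_h,\qquad z^h_k=1\ \ (k\in T\setminus\{h\}),\qquad z^h_k=\varepsilon\ \ (k\notin T).$$

**Step 1: $R(z^h)$ contains $h$ and all of $F\setminus T$.** Let $J$ survive at $z^h$. Every $k\in J\setminus T$ has $b_k(J)<\varepsilon$, and hence $b_k(J)=0$. Put $W=J\cup T$. By (10), $b_k(W)=0$ on $W\setminus T$ and $b_k(W)\le\beta_k$ on $T$.

Take $S\in\mathcal S$ with $S\subseteq W$. If $S\cap T=\emptyset$, then $\sum_{k\in S}b_k(W)=0<\max_{k\in S}x_k$. Otherwise $S\cap T\in\mathcal S$, and
$$\sum_{k\in S}b_k(W)\le\beta(S\cap T)<\max_{k\in S\cap T}x_k\le\max_{k\in S}x_k .$$
So $W$ survives at $x$, and the maximality of $T$ gives $J\subseteq T$. If $h\in J$, then $b_h(J)\ge\beta_h=z_h^h$, contrary to (9). Thus $J\subseteq T\setminus\{h\}$, which proves the claim.

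**Step 2: $R'(z^h)$ meets $T$ almost surely.** Under (i), this follows from $|R'(z^h)|\ge|F\setminus T|+1$.

Under (ii), consider the point mass at $z^h$ with true set $T\setminus\{h\}$. It belongs to $\mathcal M$, because all its null $p$-values equal one. By Step 1, $R$ has average power one under it. Hence $R'$ rejects $h$ almost surely at $z^h$.

**Step 3: A least favorable law.** We start from disjoint rejection events, as in sharpness proofs going back to Hommel (1983), and add an atom at $x$. Let $Q$ put mass $\beta_h$ on each $z^h$, mass $\delta$ on $x$, and mass $1-\alpha-\delta$ on $(1,\dots,1)$. By (11), $Q$ is a probability law. We claim that $(T,Q)\in\mathcal M$.

Fix $i$ and $y$, and let $E$ be the event in (6). We may assume $y(T_i)<1$, so no set containing a coordinate equal to one can produce $E$. Thus $E$ fails at $(1,\dots,1)$, and it holds at $z^h$ only if $h\in T_i$ and $\beta_h\le y_h$. Therefore
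$$Q(E)\le\sum_{h\in T_i}\min(\beta_h,y_h)+\delta\,1\{x\in E\}.$$
If $x\notin E$, this is at most $y(T_i)$. If $x\in E$, some $S\in\mathcal S_i$ with $S\subseteq T_i$ satisfies $\delta+\beta(S)\le\max_{h\in S}x_h\le y(S)$. In that case
$$Q(E)\le\delta+\beta(S)+y(T_i\setminus S)\le y(T_i).$$
This proves the claim.

**Step 4: Admissibility.** FWER control of $R'$ under $(T,Q)$, together with Step 2, gives
$$\alpha\ge\beta(T)+\delta\Pr\{h_0\in R'(x)\}=\alpha+\delta\Pr\{h_0\in R'(x)\}.$$
Hence $h_0\notin R'(x)$ almost surely. Since $x$ and $h_0$ were arbitrary, $R'(x)\subseteq R(x)$ almost surely for every $x$.

Under (i), equality follows by counting. Under (ii), the point mass at $x$ with no true hypotheses gives $\mathbb E|R'(x)|\ge|R(x)|$, and equality again follows. This proves (b) and the sufficiency in (a).

**Step 5: Necessity in (a).** Suppose that $b_h(\{h\})=s(\{h\})<\alpha$. For every $I\ni h$ in which all other thresholds $b_k(I)$ vanish, raise $b_h(I)$ to $\alpha$. Define $R'$ from the new thresholds through (9). The thresholds of each set still sum to at most $\alpha$, so $R'$ controls the FWER by (6). No threshold has decreased, so $R'\supseteq R$.

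Let $s(\{h\})<p_h<\alpha$, and let $p_k<\varepsilon$ for $k\ne h$. The set $\{h\}$ survives for $R$. For $R'$, every set containing $h$ either has another member with a positive threshold or gives $h$ the threshold $\alpha$. No such set survives, so $h\in R'(p)\setminus R(p)$.

**Step 6: The corollary.** Consider a random walk that starts at family $j$ with probability $\alpha_j/\alpha$, moves according to $(g_{ij})$, and is killed with the remaining probability at each stage. Let $\pi_i$ be the probability that it visits $i$.

For $h\in F_i$ and $I=\{h\}$, all earlier families release their whole level. Solving (4) layer by layer gives $s(\{h\})=\alpha\pi_if_i(\{h\})$. By (a), $R$ is admissible if and only if all $\pi_i$ and all $f_i(\{h\})$ equal one.

The walk moves to a later layer at every step. It therefore visits every family almost surely exactly when, after renumbering, $\alpha_1=\alpha$ and $g_{i,i+1}=1$ for $i<m$. By monotonicity, $f_i$ equals one on all singletons exactly when it equals one on all nonempty sets. In every other case $\bar R\supseteq R$ is admissible and $R$ is not, so the two differ. ∎
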